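# Gaussian Fine-tuning Limits Random Noise Defense to a Logarithmic Slowdown

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Noise Defense (RND) perturbs each query with Gaussian noise of size $\nu$. Its strength is attributed to the ratio $\nu/\mu$, where $\mu$ is the size of the attacker's probes. Qin et al. combine it with Gaussian augmentation fine-tuning (RND-GF) so that the defender can raise $\nu$. We ask whether fine-tuning also lets the attacker raise $\mu$, and show that it does. For the minimizer of the fine-tuning objective on any $n$ training inputs, probes of size $\mu\asymp\nu/\sqrt{\log n}$ barely change the defended loss or its gradient, at every point and in every dimension $d$. At a fixed small accuracy and for $n\gtrsim d$, estimating the defended gradient takes $\Theta(d\min\{\log n,\sqrt d\})$ queries in the worst case, whatever $\nu$ is. The lower bound holds for all adaptive attackers, and also for finding an adversarial example. Within any fixed multiple of the noise radius, $d\cdot\mathrm{polylog}(n)$ queries find a globally near-optimal attack. For population data, metric entropy replaces $\log n$ in the upper bounds.

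## 1 Introduction

Query-based attacks estimate a gradient from a model's scores at nearby inputs. RND [1, 2] disturbs these estimates by answering a query $x$ with the scores at $x+\nu v$, where $v$ is fresh Gaussian noise. Qin et al. [1] bound the cost of a zero-order (ZO) attack by a quantity of order $d^3(1+\nu/\mu)^2$. They argue that the attacker cannot enlarge $\mu$ freely, because large probes bias the estimate. They then fine-tune the model on noisy inputs, which allows a larger $\nu$ at a small cost in accuracy.

This reasoning treats the largest usable $\mu$ as fixed. However, fine-tuning changes the function being probed, and the attacker's probes are Gaussian too. **What ratio $\nu/\mu$ can a Gaussian fine-tuned model force on the attacker?**

For an arbitrary model the bias depends on the dimension. The bound used in [1] requires $\mu\lesssim1/(L_0\sqrt d)$ for an $L_0$-Lipschitz loss. Some dependence is unavoidable: a model that tests whether $\|z\|\le\nu\sqrt d$ notices Gaussian probes at the origin once $\mu\gg\nu d^{-1/4}$. We show that the minimizer of the fine-tuning objective cannot implement such a sharp test in its scores unless its training set is exponentially large in $\sqrt d$.

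Our contributions are the following.

- We prove a dimension-free stability theorem for fine-tuned models. The attacker can always work at $\nu/\mu=O(\sqrt{\log n})$.
- We deduce that the standard ZO estimator recovers the defended gradient with $O(d\log n)$ queries. Without any defense, finite differences use $d+1$.
- We show that $d\cdot\mathrm{polylog}(n)$ non-adaptive queries reveal the whole defended loss on a ball of radius $O(\nu)$.
- We prove a lower bound of $\Omega(d\min\{\log n,\sqrt d\})$ against every attacker, so the logarithm is necessary.

The results concern the exact minimizer of the fine-tuning objective. All proofs are in the supplementary sections.

## 2 Related Work

**Query-based Methods.** Gaussian ZO estimators are analyzed in [3] and used for attacks in [4]. Lower bounds are known for noisy derivative-free optimization [5], for gradient estimation with a noisy oracle [6], and for black-box attacks [7]. These works do not treat input noise combined with fine-tuning.

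**Black-Box Defense.** The analyses of randomized defenses in [1, 2, 8, 9] study specified estimators or the sign of a single comparison. Noise-augmented training is standard in randomized smoothing [10], and Pal and Sulam [11] study its Bayes classifier with respect to accuracy. To our knowledge, its effect on the query cost of an attack has not been analyzed.

**Gaussian Measure under Dilation.** The closest result to our stability theorem is due to De, Nadimpalli and Servedio [12]. Building on Nazarov's surface-area bound, they show that the Gaussian measure of an intersection of $n$ halfspaces changes at rate $O(\log n)$ under dilation. A fine-tuned model is a soft union of up to $n$ such cells, and applying their bound to each cell would lose a factor $n$. We bound the whole partition at once by a mutual information.

Our other tools are borrowed. They are the Brascamp–Lieb inequality [13], Hermite estimates of derivatives (as in [14]), the median of means [15], Assouad's method [16], and Talagrand's lower-tail argument for partition functions [17].

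## 3 Preliminaries

### 3.1 Score-based Attacks under RND

The model $\mathcal M$ maps $\mathbb R^d$ to probability vectors over $K$ classes. A query $x$ returns $\mathcal M(x+\nu v)$, with a fresh and unobserved $v\sim\mathcal N(0,\mathbf I)$. For an attack loss $f$, put
$$f_\nu(x)=\mathbb E f(x+\nu v),\qquad f_{\mu,\nu}=f_{\sqrt{\mu^2+\nu^2}}.$$
The attacker wants to minimize the defended loss $f_\nu$ near a benign input $x_0$. The ZO estimator of [1] is
$$g_{\mu,\nu}(x)=\frac{f(x+\mu u+\nu v_1)-f(x+\nu v_2)}{\mu}\,u,\qquad u\sim\mathcal N(0,\mathbf I).\tag{1}$$
Its mean is $\nabla f_{\mu,\nu}(x)$. We write $\mathcal N_R(x_0)$ for the $\ell_2$ ball of radius $R$ around $x_0$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 3.2 Gaussian Augmentation Fine-tuning

Let $(X,Y)$ be a labeled input with bounded support. Its law may be a weighted training set or a population distribution. Let $P$ be the law of $X$, and let $y(\xi)$ be the vector of label probabilities given $X=\xi$.

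**Assumption 1.** For some $\sigma>0$, the model is the continuous minimizer of $\mathbb E[-\log\mathcal M_Y(X+\sigma v)]$. That is,
$$\mathcal M(z)=\int y(\xi)\,\pi(\xi\mid z)\,P(d\xi),\qquad \pi(\xi\mid z)=\frac{e^{-\|z-\xi\|^2/2\sigma^2}}{\int e^{-\|z-\xi'\|^2/2\sigma^2}P(d\xi')}.\tag{2}$$

The training noise $\sigma$ need not equal $\nu$.

**Assumption 2.** The loss is $f=\psi\circ\mathcal M$, where $\psi$ is 1-Lipschitz on the simplex and takes values in $[0,1]$.

The softmax margin used in [1], rescaled as $\frac12(1+\mathcal M_y-\max_{j\ne y}\mathcal M_j)$ for the true label $y$, has this form. With two classes this $\psi$ is affine.

**Definition 1.** Let $N(\rho)$ be the least number of closed balls of radius $\rho$ that cover the support of $P$. Set
$$H=1+\inf_{\rho\ge0}\Big\{\log N(\rho)+\frac{\rho^2\nu^2}{\sigma^4}\Big\},\qquad h=\min\{H,\sqrt d\}.$$

For $n$ training inputs, taking $\rho=0$ gives $H\le1+\log n$ for all $\sigma$ and $\nu$. For any data with $\sigma=\nu$, we have $H\le2+\log N(\nu)$.

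## 4 Theoretical Analysis of RND-GF

### 4.1 Stability under Large Probes

**Theorem 1.** *Under Assumptions 1 and 2, for all $0<\mu\le\nu/\sqrt h$ and all $x\in\mathbb R^d$,*
$$|f_{\mu,\nu}(x)-f_\nu(x)|+\nu\|\nabla f_{\mu,\nu}(x)-\nabla f_\nu(x)\|\le125\Big(\frac{h\mu^2}{\nu^2}\Big)^{1/3}.$$
*If $\psi$ is affine, the exponent $1/3$ can be replaced by $1$.*

The proof is in Section A. The model acts as if it sampled a training input with a probability that is log-concave in the query. More noise can raise each such probability only slowly. Since the probabilities sum to one, their total decrease is slow as well.

**Remark 1.** The bound involves neither the Lipschitz constant of $\mathcal M$ nor the number of classes. It holds at every $x$, so it applies along any attack path.

### 4.2 Analysis of RND-GF Against ZO Attacks

**Theorem 2.** *Under Assumptions 1 and 2, let $0<\epsilon\le1/2$ and $\mu^2=c\epsilon^3\nu^2/h$ for a small enough $c$.*

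*(a) At any $x$, the average $\bar g(x)$ of $O(dh\epsilon^{-5})$ independent copies of (1) satisfies*
$$\mathbb E\|\bar g(x)-\nabla f_\nu(x)\|^2\le\epsilon^2/\nu^2.$$

*(b) Let $\mathcal C\ni x_0$ be any closed convex budget set. Run $x_{t+1}=\mathrm{Proj}_{\mathcal C}(x_t-\nu^2\bar g(x_t))$ for $T=\lceil\epsilon^{-2}\rceil$ steps, using $O(dh\epsilon^{-7})$ queries in total. Then*
$$\frac1T\sum_{t<T}\mathbb E\big\|x_t-\mathrm{Proj}_{\mathcal C}(x_t-\nu^2\nabla f_\nu(x_t))\big\|^2\le10\epsilon^2\nu^2.$$

*For affine $\psi$ one may take $\mu^2=c\epsilon\nu^2/h$, and both query counts improve by a factor $\epsilon^2$.*

The proof is in Section B. Part (b) covers $\ell_2$ and $\ell_\infty$ budgets of any size.

**Larger Noise Size $\nu$ Adopted by the Defender:** For a training set of size $n$, both query counts are $O(d\log n)$ at fixed $\epsilon$. Here $\epsilon$ is measured in the natural unit $1/\nu$ of the defended gradient. Raising $\nu$ may make $f_\nu$ flatter, which is the white-box robustness of randomized smoothing [10]. It does not raise this bound on the cost of obtaining the white-box gradient.

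### 4.3 Analysis of RND-GF Against Global Attacks

A stationary point need not be a good attack, because an adversarial region may have no visible gradient at $x_0$. For fine-tuned models, such regions can also be found with nearly linearly many queries.

**Theorem 3.** *Under Assumptions 1 and 2, let $r=R/\nu$ and $0<\epsilon\le1/2$. There is an attack that makes at most*
$$d\,(h/\epsilon)^{C(r^2+\log(1/\epsilon))}$$
*non-adaptive queries and, with probability at least $1-e^{-d}$, returns a function $\hat f$ satisfying*
$$\sup_{x\in\mathcal N_R(x_0)}|\hat f(x)-f_\nu(x)|\le\epsilon.$$
*In particular, a minimizer of $\hat f$ on $\mathcal N_R(x_0)$ is $2\epsilon$-optimal for $f_\nu$.*

The proof is in Section C.

**Remark 2.** Let $\delta=\mathcal M_y-\max_{j\ne y}\mathcal M_j$ be the margin, and fix $0<\gamma\le1$. Suppose some point of the ball gives $\delta\le-\gamma$ with probability at least $1-\beta$. Apply Theorem 3 with $\psi=\frac12\min\{\gamma,(\delta+\gamma)_+\}$. That point has $f_\nu\le\beta\gamma/2$, and $\Pr(\delta\ge0)\le2f_\nu/\gamma$ at every point. So the attack finds an input that is misclassified with probability at least $1-\beta-4\epsilon/\gamma$.

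### 4.4 A Lower Bound Against Adaptive Attacks

**Theorem 4.** *There are absolute constants $c,C,d_0$ with the following property. Let $d\ge d_0$, $n\ge Cd$ and $\sigma=\nu$. There is a finite family of two-class weighted training sets, each with at most $n$ inputs and each containing $x_0=0$. In every one of their fine-tuned models, RND assigns $x_0$ its label with probability at least $0.95$, and misclassifies some point of $\mathcal N_{8\nu}(x_0)$ with probability at least $0.95$.*

*Draw a model uniformly from the family. Consider any randomized adaptive attacker that makes*
$$Q\le c\,d\min\{\log n,\sqrt d\}$$
*queries, anywhere in $\mathbb R^d$, and sees the exact softmax outputs.*

*(a) Its estimate $\hat g$ of $\nabla f_\nu(x_0)$, for $f=\mathcal M_1$, satisfies $\mathbb E\|\hat g-\nabla f_\nu(x_0)\|\ge c/\nu$.*

*(b) With probability at least $0.9$, its output $\hat x\in\mathcal N_{8\nu}(x_0)$ is a point that RND classifies correctly with probability at least $0.95$.*

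The proof is in Section D. It covers expectation over transformation (EOT) and every choice of probe size or distribution.

**The Exact Slowdown:** For a small constant $\epsilon$, Theorems 2(a) and 4(a) show that gradient estimation against RND-GF has minimax query complexity $\Theta(d\min\{\log n,\sqrt d\})$. The adversarial points in Theorem 4 have a constant margin. So, by Remark 2, finding one costs between $\Omega(d\log n)$ and $d(\log n)^{O(1)}$ queries when $\log n\le\sqrt d$.

### 4.5 Discussion and Limitations

Assumption 1 describes the limit of fine-tuning, and small training loss alone does not imply Theorem 1. Suppose the output is made uniform at points farther than $\sigma(\sqrt d+t)$ from all training inputs. This raises the loss by at most $e^{-t^2/2}\log K$, yet it reintroduces a test of the noise level. We have run no experiments on how closely trained networks follow (2).

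The Lipschitz condition on $\psi$ is also needed. Take $\sigma=\nu=1$ and balanced classes, with class 1 at $0$ and class 2 uniform on $\{\pm\tau e_i\}$. As $\tau\to0$, the decision region of class 1 tends to the ball of radius $\sqrt d$, although $n=2d+1$. Thus Theorem 1 fails for hard labels.

We do not claim optimal constants or optimal dependence on $\epsilon$. Theorem 3 bounds queries only: its reconstruction takes time exponential in $d$, and its exponent is large when $R\gg\nu$. We leave open whether its power of $h$ can be reduced to one.

## 5 Conclusion

Gaussian fine-tuning lets the defender use more noise, and at convergence it lets the attacker enlarge its probes in proportion. On $n$ training inputs, RND-GF makes gradient estimation slower than plain finite differences by at most a factor $O(\log n)$. This factor is attained when $n\gtrsim d$ and $\log n\le\sqrt d$.

## Supplementary Materials

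Throughout we rescale so that $\nu=1$, which leaves $H$ unchanged. Let $\mathrm{He}_j$ be the Hermite polynomials. They are orthogonal under $\mathcal N(0,1)$, with $\mathbb E\,\mathrm{He}_j^2=j!$. For a unit vector $e$ and $s\ge1$, Gaussian integration by parts gives
$$\partial_e^jf_s(x)=s^{-j}\,\mathbb E[f(x+sv)\mathrm{He}_j(\langle e,v\rangle)],\qquad|\partial_e^jf_s(x)|\le\sqrt{j!}.\tag{3}$$

### A Proof of Theorem 1

Fix $x$ and let $Z=x+\sqrt t\,v$. Given $Z$, draw $J_1,\dots,J_\ell$ independently from $\pi(\xi\mid Z)P(d\xi)$. Put $\mathbf J=(J_1,\dots,J_\ell)$. Its density with respect to $P^{\otimes\ell}$ is
$$w_t(\boldsymbol\xi)=\mathbb E\prod_{i\le\ell}\pi(\xi_i\mid Z).$$
Bounded support gives $\pi(\xi\mid z)\le Ae^{A\|z\|}$ for some finite $A$, which justifies differentiating under the integrals below.

We use two standard facts.

- If a law has a log-concave density with respect to $\mathcal N(0,\mathbf I)$, its covariance is at most $\mathbf I$ [13].
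- Every law $\lambda$ satisfies $\|\mathbb E_\lambda v\|^2\le2\,\mathrm{KL}(\lambda\,\|\,\mathcal N(0,\mathbf I))$. This is the variational formula for KL, applied to linear functions.

**Lemma 1.** $\displaystyle\int|\partial_tw_t|\,dP^{\otimes\ell}\le\frac{2\ell}{t}\,I(J_1;Z).$

*Proof.* Differentiating the Gaussian density gives
$$\partial_tw_t(\boldsymbol\xi)=\frac{w_t(\boldsymbol\xi)}{2t}\big(\mathbb E[\|v\|^2\mid\mathbf J=\boldsymbol\xi]-d\big).$$
After cancelling $\|z\|^2$ in (2), $\log\pi(\xi\mid z)$ is an affine function of $z$ minus a log-Laplace transform. It is therefore concave in $z$. So the law $\lambda_{\boldsymbol\xi}$ of $v$ given $\mathbf J=\boldsymbol\xi$ has a log-concave density with respect to $\mathcal N(0,\mathbf I)$. The two facts give
$$\mathbb E[\|v\|^2\mid\mathbf J=\boldsymbol\xi]-d\le\|\mathbb E[v\mid\mathbf J=\boldsymbol\xi]\|^2\le2\,\mathrm{KL}(\lambda_{\boldsymbol\xi}\,\|\,\mathcal N(0,\mathbf I)).$$
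Hence $\int(\partial_tw_t)_+\le I(\mathbf J;Z)/t$. Since $\int\partial_tw_t=0$, the negative part has the same integral. Finally, $I(\mathbf J;Z)\le\ell I(J_1;Z)$ because the $J_i$ are independent given $Z$. ∎

**Lemma 2.** *For every $\rho\ge0$, $\ I(J_1;Z)\le2\log N(\rho)+8\rho^2t/\sigma^4$.*

*Proof.* Write $J=J_1$ and $I=I(J;Z)$. Partition the support into at most $N(\rho)$ cells, each inside a ball of radius $\rho$, and let $B$ be the cell containing $J$. Then $I\le\log N(\rho)+I(J;Z\mid B)$.

Let $q_B$ be the law $\pi(\xi\mid x)P(d\xi)$ conditioned on the cell $B$, and let $\bar\xi_B$ be its mean. Given $(Z,B)$, the density of $J$ with respect to $q_B$ is
$$\frac{e^{\langle\xi,Z-x\rangle/\sigma^2}}{\int e^{\langle\xi',Z-x\rangle/\sigma^2}q_B(d\xi')}\le e^{\langle\xi-\bar\xi_B,\,Z-x\rangle/\sigma^2},$$
by Jensen's inequality. Replacing the law of $J$ given $B$ by $q_B$ can only increase the expected divergence. Therefore
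$$I(J;Z\mid B)\le\frac{\sqrt t}{\sigma^2}\,\mathbb E\big\langle J-\bar\xi_B,\mathbb E[v\mid J]\big\rangle\le\frac{2\rho\sqrt t}{\sigma^2}\sqrt{2I}\le\frac I2+\frac{4\rho^2t}{\sigma^4}.$$
The first of these inequalities, used with a single cell, shows that $I$ is finite. Rearranging proves the lemma. ∎

*Proof of Theorem 1.* Let $F_t=f_{\sqrt t}$, $\Delta=\mu^2\le1/h$, and $D=F_{1/2+\Delta}-F_{1/2}$. We consider $t\in[1/2,3/2]$.

Suppose first that $h=H$. Lemma 2 gives $I(J_1;Z)\le12H$. Put $\hat y=\ell^{-1}\sum_iy(J_i)$. Since $\psi$ takes values in $[0,1]$, Lemma 1 gives
$$|\partial_t\mathbb E\psi(\hat y)|\le\tfrac12\int|\partial_tw_t|\le24\ell H.$$
Given $Z$, the vector $\hat y$ has mean $\mathcal M(Z)$, and $\mathbb E[\|\hat y-\mathcal M(Z)\|^2\mid Z]\le1/\ell$. So $|\mathbb E\psi(\hat y)-F_t(x)|\le\ell^{-1/2}$, and
$$\|D\|_\infty\le24\ell H\Delta+2\ell^{-1/2}.$$
Taking $\ell=\lceil(H\Delta)^{-2/3}\rceil$ gives $\|D\|_\infty\le50(H\Delta)^{1/3}$. For affine $\psi$ the approximation is exact, and $\ell=1$ gives $24H\Delta$.

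Suppose instead that $h=\sqrt d$. Then $|\partial_tF_t|\le\frac1{2t}\mathbb E\big|\|v\|^2-d\big|\le\sqrt{2d}$, so $\|D\|_\infty\le\sqrt2\,h\Delta$.

In both cases, $f_{\mu,1}(x)-f_1(x)=\mathbb E D(x+v/\sqrt2)$. This is at most $\|D\|_\infty$ in absolute value. Its gradient is $\sqrt2\,\mathbb E[vD(x+v/\sqrt2)]$, which has norm at most $\sqrt2\|D\|_\infty$. Since $50(1+\sqrt2)<125$, the theorem follows. ∎

### B Proof of Theorem 2

(a) By Theorem 1 and the choice of $\mu$, the bias of (1) is at most $\epsilon/2$. Since $f\in[0,1]$, its second moment is at most $d/\mu^2$. Averaging $\lceil2d/(\mu^2\epsilon^2)\rceil$ copies gives the claim, in both the general and the affine case.

(b) By (3), $|\partial_e^2f_1|\le\frac12\mathbb E|\mathrm{He}_2|<\frac12$. Put $s_t=x_{t+1}-x_t$ and $\zeta_t=\bar g(x_t)-\nabla f_1(x_t)$. The projection property gives $\langle\bar g(x_t),s_t\rangle\le-\|s_t\|^2$. Hence
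$$f_1(x_{t+1})-f_1(x_t)\le-\tfrac34\|s_t\|^2+\|\zeta_t\|\|s_t\|\le-\tfrac12\|s_t\|^2+\|\zeta_t\|^2.$$
Summing and using $f_1\in[0,1]$ gives $T^{-1}\sum_t\mathbb E\|s_t\|^2\le2/T+2\epsilon^2$.

Projection is 1-Lipschitz, so the norm in the statement is at most $\|s_t\|+\|\zeta_t\|$. Its mean square, averaged over $t$, is at most $4/T+6\epsilon^2\le10\epsilon^2$. ∎

### C Proof of Theorem 3

Translate so that $x_0=0$. Choose $\mu^2=c\epsilon^3/h$, so that $F=f_{\mu,1}$ satisfies $\|F-f_1\|_\infty\le\epsilon/4$ by Theorem 1.

Let $p=\lceil\max\{\mathrm e^3r^2,\log(4/\epsilon)\}\rceil$. By (3), the Taylor polynomial of $F$ at $0$ of degree $p-1$ has error at most
$$r^p/\sqrt{p!}\le(\mathrm e\,r^2/p)^{p/2}\le\mathrm e^{-p}\le\epsilon/4$$
on $\mathcal N_r(0)$.

Query $\mu u$ with $u\sim\mathcal N(0,\mathbf I)$, and let $W=f(\mu u+v)$ be the observed loss. Integration by parts in $u$ gives $\mathbb E[W\,\mathrm{He}_j(\langle e,u\rangle)]=\mu^j\partial_e^jF(0)$. So for $x=se$ with $0\le s\le r$, the statistic
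$$S_x=W\sum_{j<p}\frac{s^j}{j!\,\mu^j}\,\mathrm{He}_j(\langle e,u\rangle)$$
is unbiased for the Taylor polynomial at $x$. By orthogonality and $|W|\le1$,
$$\mathbb ES_x^2\le\sum_{j<p}\frac{r^{2j}}{j!\,\mu^{2j}}\le V:=\mu^{-2p}\mathrm e^{r^2}.$$
The same queries serve for every $x$.

Take an $\epsilon/4$-net of the ball with at most $(1+8r/\epsilon)^d$ points. Make $L=\lceil8d(1+\log(1+8r/\epsilon))\rceil$ groups of $\lceil64V/\epsilon^2\rceil$ queries. At each net point, let $\hat f$ be the median of the group means of $S_x$.

By Chebyshev's inequality, a group mean errs by more than $\epsilon/4$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\mathrm e^{-L/8}$. So all the medians are accurate with probability at least $1-\mathrm e^{-d}$.

Extend $\hat f$ to the ball by using a nearest net point. Since $f_1$ is 1-Lipschitz by (3), this adds at most $\epsilon/4$. The four errors total at most $\epsilon$, and the number of queries has the stated form. ∎

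### D Proof of Theorem 4

We hide a direction $\theta$ behind a gate that suppresses it for large queries. Set
$$k=d-1,\qquad m=\lfloor n/4\rfloor-1,\qquad\kappa=\tfrac12\min\{\log m,\sqrt k\},\qquad\lambda=\sqrt{\kappa/k}.$$
Write inputs as $z=(\bar z,z_d)$ with $\bar z\in\mathbb R^k$.

#### D.1 The Gate

**Lemma 3.** *There are $b_1,\dots,b_m\in\{\pm\lambda\}^k$ such that the function*
$$G(\bar z)=1+\frac1m\sum_je^{\langle b_j,\bar z\rangle-\kappa/2}$$
*satisfies $\|\bar x\|\cdot\mathbb E[1/G(\bar x+\bar v)]\le C/\lambda$ for every $\bar x\in\mathbb R^k$.*

*Proof.* Choose the $b_j$ independently and uniformly. For a fixed $\bar x$, symmetry and the Paley–Zygmund inequality give $\Pr(\langle b_1,\bar x\rangle\ge\lambda\|\bar x\|/2)\ge3/32$. The expected supremum, over halfspaces, of the deviation between empirical and true probabilities is at most $C\sqrt{k/m}$ [18, §8.3]. As $n\ge Cd$, with probability at least $3/4$,
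$$S(\bar x):=\{j:\langle b_j,\bar x\rangle\ge\lambda\|\bar x\|/2\}\quad\text{has at least }m/16\text{ elements for every }\bar x.\tag{4}$$
Moreover,
$$\mathbb E\,\frac1{m^2}\sum_{i,j}e^{2\langle b_i,b_j\rangle}\le\frac{e^{2\kappa}}m+\cosh(2\lambda^2)^k\le1+e^{1/2}<3.$$
So we can fix vectors that satisfy (4) and for which this double average is at most $12$.

Fix $\bar x$, let $S=S(\bar x)$, and put $Z(\bar v)=|S|^{-1}\sum_{j\in S}e^{\langle b_j,\bar v\rangle-\kappa/2}$. Then $\mathbb EZ=1$, and
$$\mathbb EZ^2+\mathbb E\|\nabla Z\|^2=\frac1{|S|^2}\sum_{i,j\in S}(1+\langle b_i,b_j\rangle)e^{\langle b_i,b_j\rangle}\le C,$$
because $(1+t)e^t\le e^{2t}$. By the Paley–Zygmund and Markov inequalities, there is an absolute $C_1$ such that $\mathcal A=\{Z\ge1/2,\ \|\nabla Z\|\le C_1\}$ has Gaussian measure at least $c$.

Since $\log Z$ is convex, its tangent plane at a nearest point of $\mathcal A$ gives
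$$\log Z(\bar v)\ge-\log2-2C_1\,\mathrm{dist}(\bar v,\mathcal A).$$
Gaussian isoperimetry gives $\Pr(\mathrm{dist}(\bar v,\mathcal A)>t)\le1-\Phi(\Phi^{-1}(c)+t)$, where $\Phi$ is the standard normal distribution function. Hence $\mathbb E[1/Z]\le C$.

Finally, $G(\bar x+\bar v)\ge\frac1{16}e^{\lambda\|\bar x\|/2}Z(\bar v)$, and $te^{-\lambda t/2}\le1/\lambda$ for $t\ge0$. ∎

We need two more properties of $G$. First, $|\partial_iG|\le\lambda G$. Second, $\mathbb EG(\bar v)=2$. A Gaussian change of measure and Cauchy–Schwarz then give, for $\|\bar x\|\le8$,
$$\Pr(G(\bar x+\bar v)>B)\le e^{32}\sqrt{2/B}.$$
Fix an absolute constant $B$ that makes this at most $0.01$, and set $\tau=1/(110B)$.

#### D.2 The Training Sets

For $\theta\in\{\pm k^{-1/2}\}^k$, write $a=\langle\theta,\bar z\rangle$ and define
$$L_1(z)=e^4+G(\bar z)(e^4+e^a),\qquad L_2(z)=e^{-\tau z_d}\big[e^a+G(\bar z)(e^4+e^a)\big].$$
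Each is a positive combination of at most $2(m+1)$ exponentials $e^{\langle\xi,z\rangle}$. For each term of $L_y$, place a training input at $\xi$ with label $y$, and give it weight proportional to its coefficient times $e^{\|\xi\|^2/2}$. There are at most $n$ inputs, and the origin is one of them, with label 1.

By (2), $\mathcal M_y=L_y/(L_1+L_2)$. With $s(a)=e^4/(e^4+e^a)$, the log-odds are
$$\Lambda(z)=\tau z_d+\Gamma(a,G(\bar z)),\qquad\Gamma(a,G)=\log\frac{s(a)+G}{1-s(a)+G}.$$
For $G\ge1$, direct computation gives
$$|\Gamma|\le\log2,\qquad\Gamma_a<0,\qquad|\Gamma_a|+|\Gamma_{aa}|+G|\Gamma_G|+G|\Gamma_{aG}|\le C/G.\tag{5}$$
Also, $\Gamma\ge1/(5G)$ when $a\le3$, and $\Gamma\le-1/(5G)$ when $a\ge5$.

Let $\|x\|\le8$ and $z=x+v$. With probability at least $0.987$, we have both $G\le B$ and $|z_d|\le11$, so that $|\tau z_d|\le1/(10B)$. This has two consequences.

- If $\langle\theta,\bar x\rangle\le1$, then $a\le3$ with probability at least $0.977$. So $\Lambda\ge1/(10B)$ with probability at least $0.95$.
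- If $x=(8\theta,0)$, then $a\ge5$ with probability at least $0.998$. So $\Lambda\le-1/(10B)$ with probability at least $0.95$.

This proves the claims about the models, including the constant margin.

#### D.3 Information in One Query

Observing $\mathcal M(x+v)$ is equivalent to observing $\Lambda(x+v)-\tau x_d$. The density of this variable is
$$p_\theta(y\mid x)=\mathbb E\,\varphi\big(y-\Gamma(\langle\theta,\bar z\rangle,G(\bar z))\big),\qquad\bar z=\bar x+\bar v,$$
where $\varphi$ is the $\mathcal N(0,\tau^2)$ density. This formula makes sense for all $\theta\in[-k^{-1/2},k^{-1/2}]^k$. Define
$$\omega(y)=\inf_{|b|\le\log2}\varphi(y-b),\qquad\Omega(y)=\sup_{|b|\le\log2}(|\varphi'|+|\varphi''|)(y-b).$$
Then $p_\theta\ge\omega$, and $\int\Omega^2/\omega$ is a finite absolute constant.

Let $U(a,G)=\partial_a\varphi(y-\Gamma(a,G))$. By (5), $|U|\le C\Omega/G$ and $|U_a|+G|U_G|\le C\Omega$. Integration by parts in $v_i$ gives
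$$\partial_{\theta_i}p_\theta=\mathbb E[z_iU]=x_i\,\mathbb EU+\mathbb E[\theta_iU_a+U_G\,\partial_iG].$$
Therefore
$$|\partial_{\theta_i}p_\theta(y\mid x)|\le C\Omega(y)\big(|x_i|\,\mathbb E[1/G(\bar x+\bar v)]+k^{-1/2}+\lambda\big).$$

Let $\theta^{(i)}$ be $\theta$ with its $i$th sign flipped. Integrate the last bound along the segment from $\theta$ to $\theta^{(i)}$, and use $\mathrm{KL}\le\chi^2$. Lemma 3 then gives, for every query $x$,
$$\sum_i\mathrm{KL}\big(p_\theta(\cdot\mid x)\,\|\,p_{\theta^{(i)}}(\cdot\mid x)\big)\le\frac Ck\big(\lambda^{-2}+1+k\lambda^2\big)\le\frac C\kappa.\tag{6}$$
The last step uses $\lambda^2=\kappa/k$ and $\kappa^2\le k$.

#### D.4 Completing the Proof

Let $\mathbb P_\theta$ be the law of the whole interaction, including the attacker's randomness. Draw $\theta$ uniformly and put $K_i=\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(i)}})$. The chain rule and (6) give $\sum_iK_i\le CQ/\kappa$.

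Let $w\in\mathbb R^k$ be any output with $\|w\|\le8$. Put $\phi_i=w_i\sum_{j\ne i}\theta_jw_j$, so that
$$\langle\theta,w\rangle^2=\|w\|^2/k+\sum_i\theta_i\phi_i.$$
Given the other signs, $\phi_i$ is a function of the interaction alone. For two laws $\mathbb P_\pm$, Cauchy–Schwarz and the bound of squared Hellinger distance by KL give
$$|\mathbb E_+\phi-\mathbb E_-\phi|\le\sqrt{2\,\mathrm{KL}\cdot(\mathbb E_+\phi^2+\mathbb E_-\phi^2)},$$
with KL taken in either direction. Applying this to the two values of $\theta_i$ and averaging over the other signs yields $\mathbb E[\theta_i\phi_i]\le\sqrt{K_i\,\mathbb E\phi_i^2/k}$. Since $\sum_i\phi_i^2\le64^2$,
$$\mathbb E\langle\theta,w\rangle^2\le64\Big(\frac1k+C\sqrt{\frac Q{k\kappa}}\Big).\tag{7}$$
We have $k\kappa\asymp d\min\{\log n,\sqrt d\}$. So the right side of (7) can be made smaller than any given constant by the choice of $c$ and $d_0$.

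(b) Let $w$ be the first $k$ coordinates of $\hat x$. By (7), $\langle\theta,w\rangle\le1$ with probability at least $0.9$. Section D.2 shows that every such point is classified correctly with probability at least $0.95$.

(a) Let $\varsigma$ be the logistic function, so that $f=\varsigma(\Lambda)$. Then
$$-\langle(\theta,0),\nabla f_1(0)\rangle=\mathbb E_v[-\varsigma'(\Lambda)\Gamma_a]-\mathbb E_v[\varsigma'(\Lambda)\Gamma_G\langle\theta,\nabla G\rangle].$$
The first integrand is positive. It is bounded below by an absolute constant on the event $\{|a|\le3,\ G\le B,\ |v_d|\le11\}$, which has probability at least $0.9$. So the first term is at least an absolute constant $c_1$.

Every coordinate of $\nabla G/G$ is at most $\lambda$ in absolute value, so $\mathbb E_\theta|\langle\theta,\nabla G/G\rangle|\le\lambda$. By (5), the second term averaged over $\theta$ is at most $C\lambda\le Ck^{-1/4}$ in absolute value. For large $d_0$, therefore,
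$$-\mathbb E\langle(\theta,0),\nabla f_1(0)\rangle\ge c_1/2.$$

Since $\|\nabla f_1(0)\|\le1$, projecting $\hat g$ onto the unit ball does not increase its error. After this projection, (7) gives $\mathbb E|\langle(\theta,0),\hat g\rangle|\le c_1/4$. Hence $\mathbb E\|\hat g-\nabla f_1(0)\|\ge c_1/4$. ∎
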